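# Certified Global Optimization over Polytopes in Time Polynomial in the Smallest Certificate, under a Strict Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delaunay-based optimization (Δ-DOGS) is designed to spend few function evaluations, but its triangulation grows exponentially with the dimension. In this work we keep its uncertainty function, discard the triangulation, and compare the resulting method, function by function, with the best possible choice of evaluation points. The domain is a polytope given by its vertices, and a number $K$ is known for which $f(x)-K\|x\|^2$ is concave. Let $N$ be the least number of evaluations which prove that one of them is within $\varepsilon$ of the global minimum; $N$ is at least the number of vertices. If the curvature bound also holds with $(1-\delta)K$, for a fixed $\delta>0$, our zero-error randomized algorithm finds such a proof in expected time $N^{O(1/\delta)}$ times a polynomial in the length of the data. The exponent does not depend on the dimension. When tuned to $\delta$, the algorithm uses on the order of $N^{2/\delta+O(1/\sqrt\delta)}$ evaluations, up to a factor logarithmic in the accuracy. For $\delta<1/2$, every algorithm needs at least on the order of $N^{1/\delta-1}$ evaluations on some functions.

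## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in\Omega=\operatorname{conv}V, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a polytope with vertex set $V$, dimension $d\ge1$ and diameter $D$. The function $f$ is available only through its values, and its minimum is $f^*=f(x^*)$. We are given $K>0$ such that $f$ belongs to

$$\mathcal F_K=\{g\in C(\Omega): g(x)-K\|x\|^2\text{ is concave}\}.$$

For smooth functions this is the one-sided bound $\nabla^2f\preceq2KI$.

Fix $\varepsilon>0$. A finite set $X\subset\Omega$ is a *certificate* if every $g\in\mathcal F_K$ which agrees with $f$ on $X$ satisfies $\min_\Omega g\ge\min_Xf-\varepsilon$. Let $N(K)$ be the size of the smallest certificate for the given $f$ and $\varepsilon$. A deterministic method whose best point is $\varepsilon$-optimal on all of $\mathcal F_K$ cannot stop before it has evaluated a certificate. Thus $N(K)$ is the cost of a method which guesses the best evaluation points in advance. We ask how close an actual method can come to this cost, both in evaluations and in running time.

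One class of methods for (1) partitions the domain and bounds $f$ from below on each cell. Simplicial branch and bound [12] and αBB [1] are examples. The Δ-DOGS algorithm of Beyhaghi, Cavaglieri and Bewley [4] uses the Delaunay triangulation of the evaluation points. On a simplex with circumcenter $x_C$ and circumradius $R$, it defines the uncertainty $e(x)=R^2-\|x-x_C\|^2$, and it minimizes $p-Ke$, where $p$ is an interpolant. The aim of [4] is to use as few evaluations as possible. Its authors identify the exponential number of simplices as the obstacle in high dimension, and they suggest replacing their box by a simplex.

A second line of work compares an algorithm with the smallest certificate. For Lipschitz functions of one variable, Piyavskii's method is within a constant factor of it [9]. Bachoc, Cesari and Gerchinovitz [2] treat several variables, assuming as we do that the given bound is strict; see also [17]. Their upper and lower bounds differ by factors exponential in the dimension.

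A third line avoids exponential dependence on the dimension by evaluating $f$ at all averages of a fixed number of vertices [3, 5, 10]. It rests on Maurey's averaging argument [13], which has also been applied to Delaunay refinement [16]. For (1) this costs $|V|^{O(KD^2/\varepsilon)}$ evaluations, however easy the function is.

In this paper we prove a bound which is polynomial in the smallest certificate itself. We know of no earlier bound of this kind whose degree and constants are independent of the dimension. Write $N=N(K)$ and suppose that $f\in\mathcal F_{(1-\delta)K}$, with $0<\delta\le1$ fixed.

- Problem (1) can be solved and certified in expected time $N^{O(1/\delta)}$, times a polynomial in the length of the data, without knowledge of $\delta$ (Corollary 1).
- For $\delta<1/2$, the best possible exponent of $N$ in the number of evaluations lies between $1/\delta-1$ and $2/\delta+O(1/\sqrt\delta)$ (Corollary 1 and Theorem 3). In particular, strictness cannot be dropped.

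The algorithm alternates two operations. Averaging the current points reduces the uncertainty everywhere, but raises their number to a power. Thinning, by Clarkson's reweighting method [6, 7], brings the number down again. The key fact is that the averages always contain an approximate copy of the unknown optimal set. Hence the powers do not accumulate from one iteration to the next.

Section 2 states and analyzes the algorithm. It also gives a variant which needs fewer evaluations when the curvature is bounded on both sides. Section 3 proves the lower bound, and shows that changing the domain to a simplex does not by itself remove the exponential number of cells.

## 2 Description of the algorithm

A *node set* is a finite set $X$ with $V\subset X\subset\Omega$. All random points below take finitely many values in $\Omega$, and $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. The uncertainty function of a node set is

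$$e_X(x)=\min\{\operatorname{Var}Z:\ Z\text{ takes values in }X,\ \mathbb EZ=x\}. \tag{2}$$

Section 2.1 shows that this is the function of [4], and that one linear program evaluates it. We write $X^{(m)}$ for the set of averages of $m$ points of $X$, with repetitions allowed. It is a node set with at most $|X|^m$ points.

**Algorithm 1.** *The input consists of $V$, $K$, $\varepsilon$ and an integer $m\ge5$.*

1. *Set $A=V$ and $y=\min_Vf-3KD^2$.*
2. *Evaluate $f$ on $T=A^{(m)}$. Let $\hat f$ be the least value found so far.*
3. *Set $y'=y+(\hat f-y)/m^2$. If $\hat f-y'\le\varepsilon$, return the best point and the lower bound $y'$.*
4. *Thin the pool $P=A^{(m^3)}$, as in Section 2.2, to a node set $A'\subset P$ such that*
$$K\,e_{A'}(x)\le(m-3)\,(f(x)-y')\quad\text{for all }x\in T.$$
5. *Replace $(A,y)$ by $(A',y')$ and return to step 2.*

The function is not evaluated on the pool. The analysis begins with three elementary inequalities.

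**Lemma 1.** *Let $X$ be a node set and let $Y$ be a random point with mean $x$. Then:*

*(a) $\mathbb Eg(Y)\le g(x)+K\operatorname{Var}Y$ for every $g\in\mathcal F_K$;*

*(b) $e_X(x)\le\operatorname{Var}Y+\mathbb Ee_X(Y)$;*

*(c) $e_{X^{(m)}}\le e_X/m$ for every integer $m\ge1$, and $e_X\le D^2/2$.*

*Proof.* Part (a) is Jensen's inequality for $g-K\|\cdot\|^2$.

For (b), first draw $Y$, and then draw $Z$ from a distribution attaining $e_X(Y)$. Then $\mathbb EZ=x$ and $\operatorname{Var}Z=\operatorname{Var}Y+\mathbb Ee_X(Y)$.

For (c), let $Z_1,Z_2,\dots$ be independent copies of a random point attaining $e_X(x)$. The average of the first $m$ has mean $x$ and variance $e_X(x)/m$. Also $\operatorname{Var}Z_1=\frac12\mathbb E\|Z_1-Z_2\|^2\le D^2/2$. □

Applying (a) to a random point attaining (2) gives

$$\min_Xf\le f(x)+Ke_X(x)\quad\text{for all }x\in\Omega. \tag{3}$$

For $\alpha>0$, define

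$$M(\alpha)=\min\{|X|:\ X\text{ is a node set and }f-\alpha e_X\ge f^*-\varepsilon\text{ on }\Omega\}. \tag{4}$$

This is the number of points needed to raise the search function of [4] to the level $f^*-\varepsilon$, given a perfect surrogate $p=f$, tuning parameter $\alpha$, and the best placement. It is nondecreasing in $\alpha$ and finite by Lemma 1(c). Moreover $M(\alpha)\ge|V|>d$.

**Lemma 2.** *(a) $M(j\alpha)\le M(\alpha)^j$ for every integer $j\ge1$.*

*(b) If $f\in\mathcal F_L$ with $0\le L<K$, then $M(K-L)\le N(K)$.*

*Proof.* For (a), replace an optimal $X$ by $X^{(j)}$ and use Lemma 1(c).

For (b), let $X$ be a certificate. Suppose that a vertex $v$ is missing from $X$. Choose an affine function $a$ which is positive at $v$ and negative on $X$. For $t>0$, the function $f-t\max(a,0)$ lies in $\mathcal F_K$ and agrees with $f$ on $X$. Its value at $v$ tends to $-\infty$ as $t\to\infty$, a contradiction. Hence $X$ is a node set.

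Define

$$\underline f(x)=\max\{\mathbb Ef(Z)-K\operatorname{Var}Z:\ Z\text{ takes values in }X,\ \mathbb EZ=x\}.$$

The function $\underline f-K\|\cdot\|^2$ is the concave envelope of the values $f(z)-K\|z\|^2$, $z\in X$. Thus $\underline f\in\mathcal F_K$. Lemma 1(a) gives $\underline f\le f$, and a constant $Z$ shows that equality holds on $X$. Since $X$ is a certificate, $\underline f\ge f^*-\varepsilon$ on $\Omega$.

Let $Z$ attain $\underline f(x)$. Lemma 1(a), now with the constant $L$, gives

$$f(x)\ge\mathbb Ef(Z)-L\operatorname{Var}Z=\underline f(x)+(K-L)\operatorname{Var}Z\ge f^*-\varepsilon+(K-L)e_X(x).$$

So $X$ is feasible in (4) for $\alpha=K-L$. □

The next lemma is the center of the argument. Its first part extends an inequality from finitely many test points to the whole domain. Its second part places an approximate copy of any node set inside the pool.

**Lemma 3.** *Let $u\in\mathcal F_1$ and $\beta>0$, and let $A$ be a node set with $e_A\le\beta u$ on $\Omega$. Let $m,k\ge1$ be integers.*

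*(a) If $a\ge0$ and a node set $A'$ satisfies $e_{A'}\le au$ on $A^{(m)}$, then*

$$e_{A'}\le\Big(a+\frac{(1+a)\beta}{m}\Big)u\quad\text{on }\Omega.$$

*(b) For every node set $X$ there is a node set $S\subset A^{(k)}$ with $|S|\le(d+1)|X|$ and*

$$e_S\le e_X+\frac\beta k\,(u+e_X)\quad\text{on }\Omega.$$

*Proof.* For (a), fix $x$ and let $Y$ attain $e_{A^{(m)}}(x)$. By Lemma 1(c), $\operatorname{Var}Y\le\beta u(x)/m$. Parts (b) and (a) of that lemma give

$$e_{A'}(x)\le\operatorname{Var}Y+a\,\mathbb Eu(Y)\le au(x)+(1+a)\operatorname{Var}Y,$$

which proves the claim.

For (b), choose for each $w\in X$ a distribution attaining $e_{A^{(k)}}(w)$ and supported on at most $d+1$ points (Section 2.1). Let $S$ be the union of these supports. It contains $V$, because a vertex is the mean only of itself. For $w\in X$ we have $e_S(w)\le\beta u(w)/k$. If $W$ attains $e_X(x)$, then

$$e_S(x)\le e_X(x)+\frac\beta k\,\mathbb Eu(W)\le e_X(x)+\frac\beta k\big(u(x)+e_X(x)\big).\qquad\square$$

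The following guarantee for the thinning step is proved in Section 2.2.

**Lemma 4.** *Let $P$ be a node set, let $T\subset\Omega$ be finite, and let $h:T\to\mathbb R$. Call a node set $S\subset P$ admissible if $e_S\le h$ on $T$. Suppose that an admissible set with $s_*$ points exists. A randomized procedure, which is not told $s_*$, returns an admissible set with at most $c_0\,d\,s_*\ln|P|$ points, where $c_0\ge1$ is an absolute constant. For rational data, its expected running time is polynomial in the length of $(P,T,h)$.*

Running times count bit operations. For these bounds only, we assume that $V$, $K$, $\varepsilon$ and the returned function values are rational. We let $b$ bound the length of $(V,K,\varepsilon)$ and of each returned value. Put $\ell=\ln(2+KD^2/\varepsilon)$.

**Theorem 1.** *For every $f\in\mathcal F_K$, Algorithm 1 stops with probability one, and its evaluation points form a certificate. For every $\delta\in(0,1]$, with $M=M(\delta K)$, it makes at most*

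$$C\,\ell\;M^{\frac{2m}{(m-4)\delta}+4m} \tag{5}$$

*evaluations. Its expected running time is at most $C\,b^{O(1)}M^{O(m^2/\delta+m^3)}$. Here $C$ depends only on $m$ and $\delta$, and the constants in the exponents are absolute.*

*Proof.* Dividing $f$ and $\varepsilon$ by $K$, we may assume that $K=1$.

*The invariant.* We claim that at the start of each iteration

$$e_A\le m(m-1)(f-y)\quad\text{on }\Omega. \tag{6}$$

In particular $y\le f^*$. Initially, (3) and Lemma 1(c) give

$$f-y\ge\tfrac52D^2\ge5e_V, \tag{7}$$

so (6) holds.

Assume (6). By (3) at $x^*$ and Lemma 1(c),

$$\hat f\le f^*+e_T(x^*)\le f^*+(m-1)(f^*-y).$$

Hence $\hat f-y\le m(f^*-y)$, and so $y'-y\le(f^*-y)/m$. The function $u=f-y'$ therefore satisfies

$$u\ge\Big(1-\frac1m\Big)(f-y)\ge0,\qquad e_A\le m^2u. \tag{8}$$

Step 4 is feasible, since $e_P\le u/m$. Lemma 3(a), with $\beta=m^2$ and $a=m-3$, gives

$$e_{A'}\le\big(m-3+m(m-2)\big)u\le m(m-1)u.$$

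This is (6) for the next iteration.

*Termination and correctness.* The gap $\hat f-y$ starts at no more than $3D^2$. Each iteration multiplies it by at most $1-m^{-2}$, so there are $O(m^2\ell)$ iterations.

Let $g\in\mathcal F_1$ agree with $f$ at all evaluation points. With the same random choices, the algorithm makes the same run on $g$. By (8), applied to $g$ in the last iteration, $g\ge y'\ge\hat f-\varepsilon$. Thus the evaluation points form a certificate.

*The size of $A$.* Put $M'=M(2/(m-4))$, and let $X$ attain this minimum in (4). Consider an iteration which reaches step 4. For $x\in T$ we have both $u(x)\ge\hat f-y'>\varepsilon$ and $u(x)\ge f(x)-f^*$. Therefore

$$e_X\le\frac{m-4}{2}\,(f-f^*+\varepsilon)\le(m-4)u\quad\text{on }T.$$

Lemma 3(b), with $\beta=m^2$ and $k=m^3$, gives a node set $S\subset P$ with at most $(d+1)M'$ points and

$$e_S\le(m-4)u+\frac{m-3}{m}\,u\le(m-3)u\quad\text{on }T.$$

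So $S$ is admissible in step 4. Since $|P|\le|A|^{m^3}$, Lemma 4 yields

$$|A'|\le\rho\ln|A|,\qquad\rho=c_0\,d(d+1)m^3M'.$$

Initially $|A|=|V|\le M'\le2\rho\ln\rho$. If $|A|\le2\rho\ln\rho$, then $|A|\le\rho^2$, and hence $|A'|\le2\rho\ln\rho$. Thus, in every iteration,

$$|A|\le2\rho\ln\rho. \tag{9}$$

*The cost.* Let $j=\lceil2/((m-4)\delta)\rceil$. Lemma 2(a) gives $M'\le M^j$. Since $d+1\le M$, inequality (9) gives $|A|\le C_1M^{j+3}$, with $C_1$ depending only on $m$ and $\delta$. Each iteration makes at most $|A|^m$ evaluations, and

$$m(j+3)\le\frac{2m}{(m-4)\delta}+4m.$$

This proves (5).

In iteration $i$, all points used are convex combinations of $V$ whose weights have the common denominator $m^{3i}$. The length of $y$ grows by $O(b+\log m)$ per iteration, and $\ell=O(b)$. So all numbers have length polynomial in $b$ and $m$. Finally $|T|\le|P|\le(C_1M^{j+3})^{m^3}$, and $m^3(j+3)\le10m^2/\delta+4m^3$. Lemma 4 now gives the time bound. □

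**Corollary 1.** *Let $f\in\mathcal F_{(1-\delta)K}$ with $0<\delta\le1$, and let $N=N(K)$. With $m=5$, Algorithm 1 runs in expected time at most $C_\delta\,b^{O(1)}N^{O(1/\delta)}$. With $m=4+\lceil\delta^{-1/2}\rceil$, it makes at most*

$$C_\delta\,\ell\;N^{2/\delta+12/\sqrt\delta+20}$$

*evaluations.*

*Proof.* Lemma 2(b) gives $M(\delta K)\le N$. For the second choice of $m$, the exponent in (5) is

$$\frac2\delta+\frac8{(m-4)\delta}+4m\le\frac2\delta+\frac{12}{\sqrt\delta}+20.\qquad\square$$

**Remark 1.** *Theorem 1 also compares the algorithm with simplicial branch and bound under any branching rule. Suppose that $t$ simplices contained in $\Omega$ cover it. Suppose also that $f-\alpha e\ge f^*-\varepsilon$ on each, where $e$ is the uncertainty function of that simplex and $0<\alpha\le K$. This is the condition under which a bound of αBB type closes every cell. The vertices of the simplices are then feasible in (4), so $M(\alpha)\le(d+1)t$. Hence, for $f\in\mathcal F_K$ and fixed $K/\alpha$, Algorithm 1 with $m=5$ runs in expected time polynomial in $b$ and in the smallest possible $t$.*

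We now supply the two components used above, and then describe a variant.

### 2.1 Uncertainty function

The variational form (2) goes back to Rajan [14]; see also [11]. It is the linear program

$$\text{minimize }\sum_{z\in X}\lambda_z\|z-x\|^2\quad\text{subject to }\lambda\ge0,\quad\sum_z\lambda_z=1,\quad\sum_z\lambda_z(z-x)=0.$$

The equality constraints have rank $d+1$, so a basic optimal solution uses at most $d+1$ points. The dual program maximizes $t$ subject to $t+2v^T(z-x)\le\|z-x\|^2$ for all $z\in X$. With $x_C=x+v$, duality gives

$$e_X(x)=\max_{x_C}\Big(\min_{z\in X}\|z-x_C\|^2-\|x-x_C\|^2\Big). \tag{10}$$

Suppose that $x$ lies in a Delaunay simplex with circumcenter $x_C$ and circumradius $R$. The open circumball contains no point of $X$, so (10) gives $e_X(x)\ge R^2-\|x-x_C\|^2$. The barycentric coordinates of $x$ attain this value in (2). Thus $e_X$ is the uncertainty function of [4]. Its value at a point, an optimal distribution and an optimal $x_C$ can all be computed in polynomial time, without the triangulation.

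### 2.2 Thinning the pool

By (10), a node set is admissible exactly when it meets every ball in a certain family. We apply the reweighting method of Clarkson [7] and of Brönnimann and Goodrich [6], and include the argument to show that it is polynomial in the dimension.

*Proof of Lemma 4.* Let $r=\lceil\log_2(|P|+1)\rceil$. For $s=1,2,4,\dots$, give each point of $P$ weight one. Then repeat the following round, passing to the next $s$ once $6sr$ doublings have occurred.

- Draw $2s(d+2)r$ points independently from $P$, with probabilities proportional to the weights. Add $V$, and call the resulting set $A'$.
- Compute $e_{A'}$ on $T$. If $A'$ is admissible, return it.
- Otherwise choose $x\in T$ with $e_{A'}(x)>h(x)$, and let $x_C$ attain (10) for $A'$. Put
$$B=\{z\in P:\ \|z-x_C\|^2\le\|x-x_C\|^2+h(x)\}.$$
If $B$ carries at most a fraction $1/(2s)$ of the total weight, double the weights of its points.

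The set $B$ is disjoint from $A'$. By (10), it meets every admissible set.

Balls in a $d$-dimensional affine space shatter no set of $d+2$ points [8]. By Sauer's lemma [15], they cut out at most $(|P|+1)^{d+1}$ subsets of $P$. Hence the probability that the sample misses some such subset of relative weight above $1/(2s)$ is at most

$$(|P|+1)^{d+1}\exp(-(d+2)r)\le\tfrac12.$$

So each round returns a set or doubles weights with probability at least $1/2$.

Suppose that $s\ge s_*$. Every doubling affects a point of a fixed admissible set of size $s_*$. After $j$ doublings, one of its points has weight at least $2^{j/s}$, while the total weight is at most $|P|\exp(j/(2s))$. Therefore

$$j\le\frac{s\ln|P|}{\ln2-1/2}<6sr.$$

The procedure thus never passes the first value $s\ge s_*$, which is less than $2s_*$. It takes $O(s_*r)$ rounds in expectation, each of polynomial cost. It returns at most $|V|+4s_*(d+2)r$ points, and $|V|\le s_*$. □

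### 2.3 Optimization with a surrogate

Algorithm 1 evaluates $f$ at every test point. If the curvature is also bounded from below, an interpolant can stand in for $f$ there, as in [4].

**Algorithm 2.** *The input consists of $V$, $K$ and $\varepsilon$.*

1. *Set $A=V$ and $y=\min_Vf-3KD^2$.*
2. *Evaluate $f$ on $A$. Let $\hat f$ be the least value found so far.*
3. *Set $y'=y+\frac25(\hat f-y)$. If $\hat f-y'\le\varepsilon$, return the best point and $y'$.*
4. *For each $x\in T=A^{(17)}$, compute $p(x)=\mathbb Ef(Z)$, where $Z$ attains $e_A(x)$.*
5. *Thin the pool $P=T$ to a node set $A'$ with $8Ke_{A'}\le p-y'$ on $T$.*
6. *Replace $(A,y)$ by $(A',y')$ and return to step 2.*

**Theorem 2.** *Suppose that both $f$ and $-f$ belong to $\mathcal F_K$. Let $M=M(80K)$, so that $M\le N(81K)$. Algorithm 2 returns a lower bound $y'\le f^*$ and a point with value at most $y'+\varepsilon$. It makes $O(\ell\,d^2M\ln M)$ evaluations and runs in expected time $(bM)^{O(1)}$. All implied constants are absolute.*

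*Proof.* The inequality $M\le N(81K)$ is Lemma 2(b). Take $K=1$. The invariant is now $e_A\le(f-y)/4$, which holds initially by (7).

Given the invariant, (3) yields $\hat f-y\le\frac54(f^*-y)$, and hence $y'-y\le\frac12(f^*-y)$. With $u=f-y'$, we obtain

$$u\ge\tfrac12(f-y)\ge0,\qquad e_A\le u/2.$$

Lemma 1(a), applied to $f$ and to $-f$, gives $|p-f|\le e_A\le u/2$. So the function $h=(p-y')/8$ used in step 5 satisfies

$$u/16\le h\le3u/16.$$

Lemma 3(a), with $a=3/16$, $\beta=1/2$ and $m=17$, gives $e_{A'}\le(\frac3{16}+\frac{19}{544})u\le u/4$. This restores the invariant.

If the algorithm has not stopped, then by (3)

$$\varepsilon<\hat f-y'\le u(x^*)+e_A(x^*)\le\tfrac32u(x^*).$$

Hence $f-f^*+\varepsilon\le\frac52u$ on $\Omega$, and a set $X$ attaining $M(80)$ has $e_X\le u/32$. Lemma 3(b) gives a node set $S\subset P$ with at most $(d+1)M$ points and

$$e_S\le\frac u{32}+\frac1{34}\cdot\frac{33u}{32}\le\frac u{16}\le h\quad\text{on }T.$$

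So step 5 is feasible, and (9) holds with $\rho=17c_0\,d(d+1)M$. Since $d<M$, each iteration makes $O(d^2M\ln M)$ evaluations. The gap is multiplied by at most $3/5$ per iteration, so there are $O(\ell)$ iterations. The time bound follows as in Theorem 1. □

## 3 Results

We examine two families of test functions, both with $K=1$ and both on the standard simplex

$$\Delta_n=\Big\{x\in\mathbb R^n:\ x\ge0,\ \sum_ix_i=1\Big\}.$$

Here $d=n-1$, $D^2=2$ and $e_V(x)=1-\|x\|^2$.

The first family has a very small certificate, but its minimizer is hidden on an unknown face. It shows that the exponent in Corollary 1 is optimal up to a factor which tends to two as $\delta\to0$.

**Theorem 3.** *Let $0<\delta<1/2$ and $q=\lceil1/\delta\rceil-1$. There exist $\varepsilon>0$ and an integer $k$, depending only on $\delta$, with the following property. For every $n\ge k$ there is a family of functions in $\mathcal F_{1-\delta}$ on $\Delta_n$, each with $N(1)\le n+1$. If a randomized algorithm makes at most $Q$ evaluations and returns an $\varepsilon$-optimal point with probability at least $1/2$ for every member, then*

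$$Q\ge\tfrac12(n/k)^q-1.$$

*Proof.* Put $L=1-\delta$. We have $q\ge2$ and $q\delta<1$, so $\delta<L/(q-1)$. Choose $k\ge q$ with

$$\delta+\frac2k<\frac L{q-1},$$

and let $\varepsilon=\delta+1/k$.

Let $t(x)$ be one minus the sum of the $q-1$ largest coordinates of $x$. This function is concave and nonnegative, and it vanishes at the vertices. For $J\subset\{1,\dots,n\}$ with $|J|=k$, put $z_J(x)=\sum_{i\notin J}x_i$. Define

$$f_0(x)=L\|x\|^2+2t(x),\qquad f_J(x)=L\|x\|^2+2\min\{t(x),\,(k+1)z_J(x)\}.$$

All these functions belong to $\mathcal F_L$. The family consists of the $f_J$.

*Each $f_J$ has a small certificate.* It equals $L$ at the vertices and $L/k$ at the barycenter of the face $J$. If $g\in\mathcal F_1$ equals $L$ at the vertices, Lemma 1(a) gives

$$g\ge L-e_V\ge-\delta\ge L/k-\varepsilon.$$

So the vertices and this barycenter form a certificate.

*An $\varepsilon$-optimal point distinguishes $f_J$ from $f_0$.* By the Cauchy–Schwarz inequality,

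$$f_0\ge\frac{L(1-t)^2}{q-1}+2t\ge\frac L{q-1}.$$

At an $\varepsilon$-optimal point of $f_J$, however, $f_J\le L/k+\varepsilon\le\delta+2/k<L/(q-1)$.

*A fixed point rarely does so.* Suppose that $f_J(x)\ne f_0(x)$, so that $t(x)>(k+1)z_J(x)$. Order the coordinates of $x$ decreasingly, breaking ties by index, and let $\xi$ be the $q$-th. The coordinates from the $q$-th onward sum to $t(x)$. At most $k$ of them have indices in $J$, and the others sum to at most $z_J(x)$. Hence $t(x)\le k\xi+z_J(x)$, which gives $\xi>z_J(x)$. The indices of the $q$ largest coordinates therefore all lie in $J$. For fixed $x$ and uniformly random $J$, this has probability at most $(k/n)^q$.

Fix the random choices of the algorithm and run it on $f_0$, for at most $Q$ evaluations. Record its evaluation points and its output, if any. If $f_J=f_0$ at all these points, the algorithm makes the same run on $f_J$ and fails. Its success probability, averaged over $J$, is thus at most $(Q+1)(k/n)^q$. □

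Since $q$ can be arbitrarily large, no bound polynomial in $N(K)$, $d$ and $\ell$ holds on all of $\mathcal F_K$.

The second test function shows that the cost of the triangulation persists on a simplex, even when few evaluations suffice. The function is linear, so the spline of [4] reproduces it and the search function of [4] is $f-e$.

**Theorem 4.** *Let $f(x)=(1-x_1)/8$ on $\Delta_n$, with $n\ge2$ and rational $0<\varepsilon\le1/8$. Then $N(1)\le n^{16}$, and Algorithm 1 with $m=5$ runs in expected time polynomial in $n$ and the length of $\varepsilon$. On the other hand, consider a cover of $\Delta_n$ by $d$-simplices contained in it. If $f-e\ge f^*-\varepsilon$ on each simplex, with $e$ its own uncertainty function, then the cover has more than $2^{d-1}$ members.*

*Proof.* We have $f^*=0$ and $e_V\le2(1-x_1)=16f$. Thus $X=V^{(16)}$ satisfies $e_X\le f$. If $g\in\mathcal F_1$ agrees with $f$ on $X$, then Lemma 1(a) and the linearity of $f$ give $g\ge f-e_X\ge0$. So $X$ is a certificate. Corollary 1, with $\delta=1$, gives the time bound.

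Now take a simplex of the cover. Let $\Sigma$ be the covariance of the uniform distribution on its vertices, viewed as an operator in dimension $d$. The uncertainty at the centroid equals $\operatorname{tr}\Sigma$. Hence $\operatorname{tr}\Sigma\le\frac18+\varepsilon\le\frac14$, and $\det\Sigma\le(4d)^{-d}$.

By affine invariance, the volume of a $d$-simplex is proportional to $\sqrt{\det\Sigma}$. For $\Delta_n$ itself, $\Sigma=I/n$. Each simplex therefore occupies at most the fraction

$$\Big(\frac n{4d}\Big)^{d/2}=2^{-d}\Big(1+\frac1d\Big)^{d/2}<2^{1-d}$$

of the volume of $\Delta_n$. □

## 4 Conclusions

We have shown that, on a polytope given by its vertices and under a curvature bound with fixed relative slack $\delta$, finding a proof of global $\varepsilon$-optimality costs only polynomially more than the size of the shortest such proof. This holds for running time as well as for evaluations, with a degree that does not depend on the dimension. The uncertainty function of [4] makes this possible: a linear program evaluates it, averaging divides it, and every certificate controls it.

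The result has two limitations. Every certificate contains the vertices, so on a box $N\ge2^d$, and subexponential running times are possible only on domains with fewer vertices, such as the simplex. Also, the degrees of our polynomials are large, and we make no claim of practical efficiency.

Two questions remain open. The best exponent for the number of evaluations lies between $1/\delta-1$ and $2/\delta+O(1/\sqrt\delta)$, and we have not determined its leading constant. We also do not know whether the thinning step can be made deterministic in polynomial time.
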